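# Stable Independence and Simplicity of Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

De Waal and van der Gaag proposed an algorithm that represents the closure of a set of independence statements by ordinary and stable dominant triplets. Their proof of correctness rests on separate results for two operators, some of which are imported from the work of Studený. We give a self-contained proof in which one equivalence replaces these results. The equivalence merely says that an interval of sets is non-empty exactly if its lower end is contained in its upper end. We also show that the test printed for Step 4 of the algorithm can add an invalid statement. We repair the test, and we prove the theorem under a condition on Step 4 that is both necessary and sufficient.

## 1 Introduction

An independence relation is usually far too large to be listed. It is therefore described by a few of its statements, from which the others follow by the semi-graphoid axioms [5]. Studený [6, 7] chose for this purpose the statements that are maximal in a dominance order, and showed how to compute them with an operator $\star$. De Waal and van der Gaag [8] added a second order and a second operator $\diamond$ for stable statements, which survive any enlargement of the conditioning set. Their main theorem [8, Theorem 5.1] states that the combined algorithm halts with a representation of the closure.

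Several authors have continued this work. Baioletti, Busanello and Vantaggi [1] studied generalised contraction as the strongest conclusion that contraction can draw from two dominated premises. Niepert, Van Gucht and Gyssens [4] studied the implication problem for stable statements. Van der Gaag and Lopatatzidis [3] embedded an operator for stable contraction in a later algorithm. We know of no proof of the theorem of [8] other than the original one.

In this paper we adopt the viewpoint of [1], but let contraction be followed by decomposition. The resulting rule has a single unknown set, and eliminating that set determines its conclusions exactly. One calculation then shows that both operators derive neither too much nor too little. We use no result from the literature.

We proceed as follows. Section 2 fixes the definitions and Section 3 contains the calculation. In Section 4 we state the algorithm, address the defect in its fourth step, and prove the theorem. Section 5 compares the proof with the earlier one, and Section 6 concludes.

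## 2 Dominance Revisited

Let $N$ be a finite set of variables, and write $AB$ for $A\cup B$. A *triplet* $\langle A,B|C\rangle$ consists of pairwise disjoint subsets of $N$ with $A,B\neq\varnothing$. The set of all triplets is $\mathcal T(N)$.

**Definition 2.1** *A* semi-graphoid *is a subset of $\mathcal T(N)$ that is closed under*

- *symmetry:* $\langle X,Y|Z\rangle\to\langle Y,X|Z\rangle$;
- *decomposition:* $\langle X,YW|Z\rangle\to\langle X,Y|Z\rangle$;
- *weak union:* $\langle X,YW|Z\rangle\to\langle X,Y|WZ\rangle$;
- *contraction:* $\langle X,Y|Z\rangle\wedge\langle X,W|YZ\rangle\to\langle X,YW|Z\rangle$.

*A triplet $\langle A,B|C\rangle$ is* stable *in a semi-graphoid $\mathcal G$ if $\langle A,B|C'\rangle\in\mathcal G$ whenever $C\subseteq C'\subseteq N\setminus AB$.*

The two dominance orders differ only in an upper bound on the conditioning set. We make this bound a parameter.

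**Definition 2.2** *For $P\subseteq N$, and for triples of disjoint sets that may have empty components, we write*

$$\langle X,Y|Z\rangle\le_P\langle A,B|C\rangle\quad\text{if}\quad X\subseteq A,\ \ Y\subseteq B,\ \ C\subseteq Z\subseteq P.$$

*On triplets, the case $P=ABC$ is* o-dominance, *denoted $\prec$, and the case $P=N$ is* s-dominance, *denoted $\prec\!\!\prec$. The sets of triplets that $u$ o-dominates and s-dominates are denoted $o(u)$ and $s(u)$.*

Note that $t\prec u$ iff $t\prec\!\!\prec u$ and every variable of $t$ occurs in $u$. Both relations are thus partial orders.

**Lemma 2.3** *Let $\mathcal G$ be a semi-graphoid. Then $u\in\mathcal G$ iff $o(u)\subseteq\mathcal G$, and $u$ is stable in $\mathcal G$ iff $s(u)\subseteq\mathcal G$.*

*Proof.* Both "if" parts are immediate. Let $u=\langle A,B|C\rangle\in\mathcal G$ and $t=\langle X,Y|Z\rangle$. If $t\prec u$, then weak union on both sides gives $\langle A\setminus Z,B\setminus Z|Z\rangle$, and decomposition on both sides gives $t$. If $u$ is stable and $t\prec\!\!\prec u$, then

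$$t\prec\langle A,B\,|\,Z\setminus AB\rangle\prec\!\!\prec u. \tag{1}$$

The middle triplet is in $\mathcal G$ by stability, and hence so is $t$. $\square$

## 3 Ordinary and Stable Contraction

Throughout this section, $u=\langle A,B|C\rangle$ and $v=\langle I,J|K\rangle$ are triplets. We recall the operators of [7] and [8].

**Definition 3.1** *The two products of $u$ and $v$ are*

$$\begin{aligned}
u\star v&=\langle A\cap I,\ (J\setminus C)\cup(B\cap IJK)\ |\ C\cup(A\cap K)\rangle,\\
u\diamond v&=\langle A\cap I,\ (J\setminus C)\cup(B\setminus J)\ |\ C\cup(K\setminus B)\rangle.
\end{aligned}$$

*A product is defined if its first two components are non-empty and, in the case of $\star$, also $C\subseteq IJK$ and $K\subseteq ABC$.*

For a triplet $\langle X,T|Z\rangle$ and a set $Y\subseteq N\setminus XZ$, consider the rule

$$\langle X,Y|Z\rangle\ \wedge\ \langle X,T\setminus Y\,|\,YZ\rangle\ \to\ \langle X,T|Z\rangle, \tag{R}$$

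where a premise with an empty second component counts as true. The rule is a familiar consequence of Dawid's properties of independence [2]. It holds in every semi-graphoid: $\langle X,YT|Z\rangle$ either is a premise or follows by contraction, and decomposition then gives the conclusion. Contraction itself is the case $T=YW$.

For $P,Q\subseteq N$, let $\mathcal R_{P,Q}(u,v)$ be the set of conclusions of those instances of (R) whose first premise is $\le_P u$ and whose second premise is $\le_Q v$.

**Lemma 3.2** *Let $K\subseteq Q$. A triplet $t$ is in $\mathcal R_{P,Q}(u,v)$ iff $t\le_{P\cap Q}w$, where*

$$w=\langle A\cap I,\ (J\setminus C)\cup(B\cap Q)\ |\ C\cup(K\setminus B)\rangle.$$

*Proof.* Let $t=\langle X,T|Z\rangle$. The requirements on the premises that do not involve $Y$ are $X\subseteq A\cap I$ and $C\subseteq Z\subseteq P\cap Q$. The remaining requirements are

$$(T\setminus J)\cup(K\setminus Z)\ \subseteq\ Y\ \subseteq\ (B\cap Q)\setminus Z;$$

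here $Y\cap X=\varnothing$ is automatic, because $A\cap B=\varnothing$. The lower bound is disjoint from $Z$, so a suitable $Y$ exists iff

$$T\setminus J\subseteq B\cap Q\quad\text{and}\quad K\setminus Z\subseteq B\cap Q.$$

Since $T$ is disjoint from $C\subseteq Z$, the first inclusion says that $T\subseteq(J\setminus C)\cup(B\cap Q)$. Since $K\subseteq Q$, the second says that $K\setminus B\subseteq Z$. $\square$

The two operators are now obtained by substitution. We write $\mathcal R_s$ for the case $P=Q=N$, and $\mathcal R_o$ for the case $P=ABC$, $Q=IJK$.

**Corollary 3.3** *The set $\mathcal R_s(u,v)$ is non-empty iff $u\diamond v$ is defined, and then*

$$\mathcal R_s(u,v)=s(u\diamond v).\tag{2}$$

*The set $\mathcal R_o(u,v)$ is non-empty iff $u\star v$ is defined, and then*

$$u\star v\in\mathcal R_o(u,v)\subseteq o(u\star v).\tag{3}$$

*Proof.* The components of $w$ are pairwise disjoint. By Lemma 3.2, therefore, $\mathcal R_{P,Q}(u,v)$ is non-empty iff the first two components of $w$ are non-empty and the third lies in $P\cap Q$. In that case it contains $w$.

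For $P=Q=N$, the second component is $(J\setminus C)\cup B=(J\setminus C)\cup(B\setminus J)$. So $w$ is the expression for $u\diamond v$, which gives the first claim.

For $P=ABC$ and $Q=IJK$, the third component lies in $P\cap Q$ iff $C\subseteq IJK$ and $K\subseteq ABC$, and it then equals $C\cup(A\cap K)$. So $\mathcal R_o(u,v)$ is non-empty iff $u\star v$ is defined, and then $w=u\star v$. Finally, every variable of

$$P\cap Q\subseteq(A\cap I)\cup(A\cap J)\cup(A\cap K)\cup(B\cap Q)\cup C$$

occurs in $w$, so $t\le_{P\cap Q}w$ implies $t\prec w$. $\square$

## 4 Closure Algorithm

The input $\mathcal M$ consists of a set $\mathcal M^U$ of ordinary triplets and a set $\mathcal M^S$ of triplets that are given to be stable. Its closure $\mathrm{sem}(\mathcal M)$ is the least semi-graphoid that contains $\mathcal M^U$ and in which every member of $\mathcal M^S$ is stable. A stable statement thus stands for all enlargements of its conditioning set, as in [8, Section 5.5]. If the members of $\mathcal M^S$ are already stable in the ordinary closure of $\mathcal M^U\cup\mathcal M^S$, then $\mathrm{sem}(\mathcal M)$ is that ordinary closure.

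The symbol $\mathcal M$ always refers to the input, whereas the lists $\mathcal M^U$ and $\mathcal M^S$ change during the run. At any moment they represent

$$\mathcal I^U=\bigcup_{u\in\mathcal M^U}o(u),\qquad \mathcal I^S=\bigcup_{u\in\mathcal M^S}s(u),\qquad \mathcal I=\mathcal I^U\cup\mathcal I^S.$$

### 4.1 Procedure

The algorithm of [8] repeats the following steps until an iteration leaves both lists as it found them. Undefined products are skipped.

- **1a, 1b:** Close each list under symmetry.
- **2a:** Add $u\star v$ to $\mathcal M^U$, for all $u,v\in\mathcal M^U$.
- **2b:** Add $u\diamond v$ to $\mathcal M^S$, for all $u,v\in\mathcal M^S$.
- **3a, 3b:** Add $u\star v'$ and $v'\star u$ to $\mathcal M^U$, for all $u\in\mathcal M^U$, $v\in\mathcal M^S$ and $v'\prec\!\!\prec v$.
- **4:** Add to $\mathcal M^S$ the triplets accepted by a test for implicit stability.
- **5a:** Delete from $\mathcal M^U$ every entry that is o-dominated by another entry of either list.
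- **5b:** Delete from either list every entry that is s-dominated by another entry of $\mathcal M^S$.

A triplet that occurs in both lists counts as two entries, so that Step 5 deletes its copy in $\mathcal M^U$. The side conditions attached to Step 3 in [8] hold whenever the product is defined, since the conditioning set of $v$ lies in that of $v'$. We have therefore left them out.

### 4.2 Elaboration on Step 4

The purpose of Step 4 is to make implicit stable statements explicit. We call the step *sound* in a run if every triplet that it adds is stable in $\mathrm{sem}(\mathcal M)$. Adding nothing is sound.

The test printed in [8, Section 5.3] is not always sound. Given $\langle A,B|C\rangle\in\mathcal M^S$ and $C'=C\setminus\{d\}$ with $d\in C$, it accepts $\langle A,B|C'\rangle$ if

$$\langle A,B\,|\,C'\cup\{e\}\rangle\in\mathcal I^S\quad\text{for all } e\in N\setminus ABC'.\tag{4}$$

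Take $N=\{a,b,c\}$, $\mathcal M^U=\varnothing$ and $\mathcal M^S=\{\langle a,b|c\rangle\}$. The closure consists of $\langle a,b|c\rangle$ and $\langle b,a|c\rangle$ only, yet the test accepts $\langle a,b|\varnothing\rangle$. With this test taken literally, the theorem of [8] is false.

Condition (4) covers all proper supersets of $C'$, but not $C'$ itself. The *repaired test* requires in addition that $\langle A,B|C'\rangle\in\mathcal I$. A triplet that passes it is stable in every semi-graphoid containing the current $\mathcal I$.

### 4.3 Finiteness and correctness of the algorithm

We can now prove the theorem of de Waal and van der Gaag, with the requirement on Step 4 made explicit.

**Theorem 4.1** *For every input and every test in Step 4, the procedure halts. At that point $\mathcal M^S$ consists of the $\prec\!\!\prec$-maximal triplets of $\mathcal I^S$, and $\mathcal M^U$ consists of the $\prec$-maximal triplets of $\mathcal I$ that lie outside $\mathcal I^S$. Moreover,*

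$$\mathrm{sem}(\mathcal M)=\mathcal I^U\cup\mathcal I^S$$

*holds iff Step 4 was sound. In particular, it holds if Step 4 is omitted or uses the repaired test.*

*Proof.* Steps 1–4 only add entries, and by transitivity Step 5 changes neither $\mathcal I$ nor $\mathcal I^S$. These two sets therefore never shrink. Both are closed downwards under $\prec$. Write $\mathcal G=\mathrm{sem}(\mathcal M)$.

*Termination.* After Step 5, the list $\mathcal M^S$ is a $\prec\!\!\prec$-antichain in $\mathcal I^S$ that dominates all of $\mathcal I^S$, so it is the set of maximal elements. Likewise, $\mathcal M^U$ is the set of $\prec$-maximal elements of $\mathcal I\setminus\mathcal I^S$. These are maximal in $\mathcal I$ as well, since $\mathcal I^S$ is closed downwards. The lists after an iteration are thus determined by $\mathcal I$ and $\mathcal I^S$. As $\mathcal T(N)$ is finite, the procedure halts.

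*A sound Step 4 gives $\mathcal I\subseteq\mathcal G$.* The inclusion holds initially by Lemma 2.3, and Step 1 preserves it by symmetry. Steps 2a and 3 add products $u\star v$ with $u,v\in\mathcal G$. Since $o(u),o(v)\subseteq\mathcal G$ and $\mathcal G$ obeys (R), we get $u\star v\in\mathcal G$ from (3), and so $o(u\star v)\subseteq\mathcal G$. In Step 2b we have $s(u),s(v)\subseteq\mathcal G$, and (2) gives $s(u\diamond v)\subseteq\mathcal G$ in the same way. Step 4 preserves the inclusion by Lemma 2.3. This induction also covers the repaired test, which is sound as long as $\mathcal I\subseteq\mathcal G$.

*On halting, $\mathcal G\subseteq\mathcal I$.* Since $\mathcal I$ contains its initial value, it suffices to show that it is a semi-graphoid. The last iteration begins with the final lists, and $\mathcal I$ is constant throughout it. Step 1 therefore shows that $\mathcal I$ is symmetric. Decomposition and weak union hold because $\mathcal I$ is closed downwards under $\prec$. Now let $r$ follow by contraction from $p,q\in\mathcal I$, in this order.

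- Suppose that $p,q\in\mathcal I^S$. Choose $u,v\in\mathcal M^S$ with $p\prec\!\!\prec u$ and $q\prec\!\!\prec v$. Then $r\in\mathcal R_s(u,v)$, so $u\diamond v$ is defined and s-dominates $r$. Step 2b adds this product, so $r\in\mathcal I$.
- Otherwise, put $u=p$ if $p\in\mathcal I^S$, and choose $u\in\mathcal M^U$ with $p\prec u$ if not. Choose $v$ for $q$ in the same way. Then $r\in\mathcal R_o(u,v)$, so $u\star v$ is defined and o-dominates $r$. One factor is in $\mathcal M^U$ and the other is in $\mathcal M^U\cup\mathcal I^S$. Step 2a or Step 3 therefore adds the product, so $r\in\mathcal I$.

*Necessity.* If Step 4 ever adds $u$, then $s(u)$ lies in the final $\mathcal I$. The equality $\mathcal I=\mathcal G$ thus forces $u$ to be stable in $\mathcal G$. $\square$

### 4.4 Variants

The same argument covers three variations.

First, Step 3 may be restricted to those $v'$ that arise from $v$ by enlarging its conditioning set. These are among the triplets enumerated in [8, Section 5.2]. In the proof we then replace a premise in $\mathcal I^S$ by the middle triplet of (1).

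Second, let $\mathcal E$ be the set of triplets added by an arbitrary Step 4, such as the printed one. If we take for $\mathcal G$ the closure of the input with $\mathcal E$ adjoined to $\mathcal M^S$, the proof shows that the output represents exactly this closure.

Third, the closure is written in [9] as the ordinary closure of $\mathcal M^U\cup\mathrm{stab}(\mathcal M^S)$. Here $\mathrm{stab}(\mathcal M^S)$ is the least semi-graphoid containing $\mathcal M^S$ in which all members are stable. To see that this agrees with our definition, run the procedure without Step 4 and with $\mathcal M^U=\varnothing$. That list stays empty, so the least semi-graphoid in which the given $\mathcal M^S$ is stable is the final $\mathcal I^S$. All its members are stable, so it equals $\mathrm{stab}(\mathcal M^S)$.

## 5 Complexity of the Proof

The outer structure of our proof, a growing relation and two inclusions, is that of [7, 8]. The derivation of $u\star v$ by a single contraction goes back to [6, Lemma 3]. The simplification lies in what the two inclusions require. The proof in [8] is brief on the page, but it draws on four separate facts:

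1. Semi-graphoids are closed under $\star$. This is imported from [7].
2. A symmetric set that dominates its own $\star$-products represents a semi-graphoid. This is [8, Lemma 4.2], also imported from [7].
3. Stable semi-graphoids are closed under $\diamond$. This is [8, Lemma 4.4], which applies to the stable part of a relation through [8, Lemmas 3.2 and 3.3].
4. The $\star$-product of two s-dominated triplets is s-dominated by the corresponding $\diamond$-product. This is asserted without proof in [8, Section 5.2], and [8, Lemma 4.5] is a related further calculation.

In our proof, Lemma 3.2 and its two substitutions take the place of all four. One direction of the equivalence does the work of facts 1 and 3, and the other direction that of facts 2 and 4. The formulas for the operators and their domains of definition come out of the calculation. No axioms for the stable part and no comparison between the two operators are needed.

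## 6 Conclusion

We proved the correctness of the closure algorithm for ordinary and stable independence directly from the semi-graphoid axioms, by eliminating one set from one inference rule. The proof also settles the role of Step 4. The step is never needed to reach the closure, and the output is correct precisely if every triplet that the step adds is stable in that closure.

## References

Our account of [7] follows [8], and our account of [3] follows its abstract.

[1] M. Baioletti, G. Busanello and B. Vantaggi (2009). Conditional independence structure and its closure: inferential rules and algorithms. *International Journal of Approximate Reasoning* 50, 1097–1114.

[2] A.P. Dawid (1979). Conditional independence in statistical theory. *Journal of the Royal Statistical Society B* 41, 1–31.

[3] L.C. van der Gaag and S. Lopatatzidis (2017). Exploiting stability for compact representation of independency models. *Proceedings of ECSQARU 2017*.

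[4] M. Niepert, D. Van Gucht and M. Gyssens (2010). Logical and algorithmic properties of stable conditional independence. *International Journal of Approximate Reasoning* 51, 531–543.

[5] J. Pearl (1988). *Probabilistic Reasoning in Intelligent Systems: Networks of Plausible Inference*. Morgan Kaufmann.

[6] M. Studený (1994). Semigraphoids are two-antecedental approximations of stochastic conditional independence models. *Proceedings of UAI 1994*. arXiv:1302.6847.

[7] M. Studený (1998). Complexity of structural models. *Proceedings of Prague Stochastics '98*.

[8] P. de Waal and L.C. van der Gaag (2004). Stable independence and complexity of representation. *Proceedings of UAI 2004*. arXiv:1207.4120.

[9] P.R. de Waal and L.C. van der Gaag (2005). Stable independence in perfect maps. *Proceedings of UAI 2005*. arXiv:1207.1351.
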